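\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{On Terminal Extensions of Linear Embeddings of Subspaces of $\ell_p^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subspace embedding theorem states that every $d$-dimensional subspace $E\subseteq \ell_p^N$, $1\le p<\infty$, embeds linearly into $\ell_p^m$ with distortion $\varepsilon$ and $m=\widetilde{\mathcal O}(d^{\max\{1,p/2\}}\varepsilon^{-2})$. We prove the terminal version of this theorem, in which the distances from $E$ to every point of the ambient space must be preserved as well. Specifically, there is a map $f\colon \ell_p^N\longrightarrow \ell_p^m$, which acts on $E$ by selecting and rescaling coordinates, such that
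\[ (1-\varepsilon)\|\x-\y\|_p\le \|f(\x)-f(\y)\|_p\le (1+\varepsilon)\|\x-\y\|_p\quad \forall\,\x\in E\quad\forall\,\y\in\ell_p^N, \]
where
\[ m=\widetilde{\mathcal O}\left(d^{\max\{1,p/2\}}\,\varepsilon^{-\max\{2,p/2\}}\right). \]
We also show that this dimension is optimal up to logarithmic factors for every $p\ne2$, as soon as $d\ge C_p\log(1/\varepsilon)$. There is thus a transition at $p=4$. Below it, the terminal guarantee adds at most logarithmic factors to the classical bound. Above it, the guarantee costs a power of $1/\varepsilon$. As an application, one weighted sample of the rows of a matrix represents the $\ell_p$ regression problems for all right-hand sides at once.
\end{abstract}

\section{Introduction}

The basic dimensionality reduction result in $\ell_p^N=(\R^N,\|\cdot\|_p)$ is the subspace embedding theorem of Schechtman \cite{Sch}, Bourgain, Lindenstrauss, and Milman \cite{BLM}, and Talagrand \cite{Tal90,Tal95} (see also \cite[Chapter 15]{LT} and \cite{CP}). Given $1\le p<\infty$, $\varepsilon\in(0,1)$, and a $d$-dimensional subspace $E\subseteq\ell_p^N$, it provides a matrix $\Phi\in\R^{m\times N}$ with $m=\widetilde{\mathcal O}(d^{\max\{1,p/2\}}\varepsilon^{-2})$ such that
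\begin{equation}\label{eq:ordinary}
(1-\varepsilon)\|\x-\y\|_p\le\|\Phi\x-\Phi\y\|_p\le(1+\varepsilon)\|\x-\y\|_p\quad\forall\,\x,\y\in E.
\end{equation}
Here $\widetilde{\mathcal O}$ hides constants and powers of $\log(2d/\varepsilon)$ that depend only on $p$. The matrix $\Phi$ can be taken to be a \textbf{selection}, by which we mean a map of the form $\Phi\x=(w_j^{1/p}x_{i_j})_{j\le m}$ with weights $w_j>0$ and possibly repeated indices $i_j$. When $p$ is not an even integer, the optimality of this bound is studied in \cite{LWW,Li}.

Condition \eqref{eq:ordinary} says nothing about points outside $E$. A map $f\colon\ell_p^N\longrightarrow\ell_p^m$ is called a \textbf{terminal embedding} for $X\subseteq\ell_p^N$ with distortion $\varepsilon$ if
\begin{equation}\label{eq:terminal}
(1-\varepsilon)\|\x-\y\|_p\le\|f(\x)-f(\y)\|_p\le(1+\varepsilon)\|\x-\y\|_p\quad\forall\,\x\in X\quad\forall\,\y\in\ell_p^N.
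\end{equation}
The notion is due to Elkin, Filtser, and Neiman \cite{EFN}. Their construction works for every $p$, but it changes distances by a constant factor. Arbitrarily small distortion was reached for $p=2$ and finite $X$ by Mahabadi, Makarychev, Makarychev, and Razenshteyn \cite{MMMR}, and Narayanan and Nelson \cite{NN} then obtained the Johnson--Lindenstrauss dimension $\mathcal O(\varepsilon^{-2}\log|X|)$. Chiclana, Iwen, and Roach \cite{CIR} carried the theory over to infinite sets $X\subseteq\ell_2^N$, with a dimension governed by the Gaussian width of the unit secants of $X$. Later work treats continuity \cite{BCHI} and time series \cite{MRSS}, again in Euclidean space. The lesson of \cite{NN,CIR} is that the classical dimension bounds for linear embeddings already suffice for terminal embeddings.

In this paper we ask whether the same is true outside Euclidean space. The passage to infinite sets in \cite{CIR} is what suggests the question, since the classical theory in $\ell_p$ is about subspaces. A Euclidean subspace has an exact terminal embedding in dimension $d+1$, given by the orthogonal projection together with the distance to the subspace. For $p\ne2$ there is no such formula, and we are not aware of any earlier construction satisfying \eqref{eq:terminal} for small $\varepsilon$ in dimension polynomial in $d$. We determine the optimal dimension up to logarithmic factors. The classical bound turns out to suffice exactly when $p\le4$. We first describe what such embeddings mean for regression.

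\subsection{One Sample for Every Regression Problem}\label{sec:regression}

Let $A\in\R^{N\times d}$ be a data matrix with $N\gg d$, and consider the loss $\z\mapsto\|A\z-\y\|_p$ for a response vector $\y\in\R^N$. If $\y$ is known in advance, one applies \eqref{eq:ordinary} to the span of $\y$ and the columns of $A$. This gives a small weighted set of rows on which the loss is approximately the same. Work on active regression \cite{CD,PPP,MMWY} shows that the rows may even be drawn without seeing $\y$: for each fixed $\y$, the sample yields an approximate minimizer with high probability. However, restricting $\y$ to one fixed sample cannot preserve the loss for all $\y$, because $\y$ can be altered freely on the other rows.

A terminal embedding for the column space of $A$ removes this obstacle by giving the sampled rows new responses $f(\y)$. The compressed data matrix is then chosen once. Every response vector, including one chosen by an adversary who knows the sample, has a compressed counterpart that reproduces its whole loss function. In particular, the compression remains valid under any constraint or nonnegative penalty on $\z$.

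\subsection{The Main Results and Applications}

Throughout the paper we write
\begin{equation}\label{eq:Dalpha}
D:=d^{\max\{1,p/2\}}\qquad\text{and}\qquad\alpha:=\max\{2,p/2\}.
\end{equation}

\begin{Theorem}\label{theo:main}
Let $1\le p<\infty$, let $E\subseteq\ell_p^N$ be a subspace of dimension $d\ge1$, and let $\varepsilon\in(0,1)$. There is a terminal embedding $f\colon\ell_p^N\longrightarrow\ell_p^m$ for $E$ with distortion $\varepsilon$ and
\[ m\le C_p\,D\,\varepsilon^{-\alpha}\log^{5\alpha+1}(2d/\varepsilon). \]
Moreover, $f$ agrees on $E$ with a selection.
\end{Theorem}

Both exponents are optimal, even among maps that are not linear on $E$.

\begin{Theorem}\label{theo:lower}
Let $1\le p<\infty$ with $p\neq2$. There are $C_p,\varepsilon_p>0$ such that, for all $\varepsilon\in(0,\varepsilon_p)$ and $d\ge C_p\log(1/\varepsilon)$, some $\ell_p^N$ has a subspace $E$ of dimension at most $d$ with the following property. Every terminal embedding $f\colon\ell_p^N\longrightarrow\ell_p^m$ for $E$ with distortion $\varepsilon$ satisfies
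\[ m\ge \frac{D\,\varepsilon^{-\alpha}}{\log^{C_p}(1/\varepsilon)}. \]
\end{Theorem}

In this range of $d$, and up to logarithmic factors, the worst-case terminal dimension is therefore
\[ d/\varepsilon^2\quad(1\le p<2),\qquad\quad d^{p/2}/\varepsilon^2\quad(2<p\le4),\qquad\quad (d/\varepsilon)^{p/2}\quad(p\ge4). \]
For $p<4$ our proof of Theorem~\ref{theo:lower} uses only \eqref{eq:ordinary}. We include that case for completeness and claim no novelty for it (see \cite{LWW,Li}). For $p\ge4$ the proof uses points outside $E$, and for $p>4$ the bound exceeds the classical one by the factor $\varepsilon^{2-p/2}$. The contrast is greatest for even $p\ge4$. By Carath\'eodory's theorem, $E$ then embeds \emph{isometrically} using $\binom{d+p-1}{p}$ coordinates. Yet a terminal embedding with distortion $e^{-d/C_p}$ may need exponentially many.

\begin{remark}
The selection in Theorem~\ref{theo:main} is produced by repeated random halving of the coordinates. The values of $f$ outside $E$ come from a separation argument, and we do not claim that they can be computed efficiently or chosen continuously. We have not optimized the logarithmic factors.
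\end{remark}

The application in Subsection~\ref{sec:regression} takes the following form.

\begin{Corollary}\label{cor:regression}
Let $1\le p<\infty$, $A\in\R^{N\times d}$, and $\varepsilon\in(0,1)$. There is a matrix $A'$ consisting of $m=\widetilde{\mathcal O}(D\varepsilon^{-\alpha})$ rescaled rows of $A$ such that for every $\y\in\R^N$ there is $\y'\in\R^m$ with
\[ (1-\varepsilon)\|A\z-\y\|_p\le\|A'\z-\y'\|_p\le(1+\varepsilon)\|A\z-\y\|_p\quad\forall\,\z\in\R^d. \]
\end{Corollary}

We also obtain a result for finite sets, the original setting of \cite{EFN}.

\begin{Corollary}\label{cor:finite}
Let $1\le p\le2$ and $\varepsilon\in(0,1)$. Every $n$-point subset of $\ell_p^N$ has a terminal embedding into $\ell_p^m$ with distortion $\varepsilon$ and $m\le C_p\,n\,\varepsilon^{-2}\log^{11}(2n/\varepsilon)$.
\end{Corollary}

For $p=1$ the dependence on $n$ is close to optimal, since even ordinary embeddings may need $n^{1-\mathcal O(1/\log(1/\varepsilon))}$ dimensions \cite{ACNN}.

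Section~\ref{sec:prelim} fixes notation and collects the classical estimates that we need. Section~\ref{sec:upper} proves Theorem~\ref{theo:main} and its corollaries, and Section~\ref{sec:lower} proves Theorem~\ref{theo:lower}.

\section{Notation and Preliminaries}\label{sec:prelim}

The exponent $p$ is fixed. The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line, while numbered constants keep their values. Besides \eqref{eq:Dalpha}, we use
\[ q:=\min\{p,2\}\qquad\text{and}\qquad\omega:=p/\alpha=\min\{p/2,2\}. \]
Then $D=d^{p/q}$ and $q/2\le\omega\le q$. Since $2(p-\omega)\ge p$, every vector $\z$ satisfies
\begin{equation}\label{eq:nest}
\Big(\sum_j|z_j|^{2(p-\omega)}\Big)^{1/2}\le\|\z\|_p^{p-\omega}.
\end{equation}
The unit ball of $E$ is denoted by $B_E$. For a pseudometric space $(T,\varrho)$, the \textbf{entropy} $\Ent(T,\varrho,t)$ is the logarithm of the least number of sets of diameter at most $t$ that cover $T$.

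We write $b^{\langle p-1\rangle}:=\operatorname{sgn}(b)|b|^{p-1}$, with value $0$ at $b=0$, and define the \textbf{remainder} $R$ by
\begin{equation}\label{eq:taylor}
|t-b|^p=|b|^p-p\,t\,b^{\langle p-1\rangle}+R(t,b).
\end{equation}
Note that $R(0,b)=0$, $R(t,0)=|t|^p$, and $R(rt,rb)=r^pR(t,b)$ for $r>0$.

\begin{Lemma}\label{lem:taylor}
For all $t,b\in\R$ we have $|R(t,b)|\le C|t|^q(|t|+|b|)^{p-q}$. If $|t|,|t'|\le\beta$, $|t-t'|\le\eta\beta$, and $z:=|t|+|t'|+|b|$, then
\begin{equation}\label{eq:increment}
|R(t,b)-R(t',b)|\le C|t-t'|\min\{\beta,z\}^{q-1}z^{p-q}\le C\eta^{q/2}\beta^{\omega}z^{p-\omega}.
\end{equation}
\end{Lemma}

\begin{proof}
For almost every $t$ we have $\partial_tR=p\,(b^{\langle p-1\rangle}-(b-t)^{\langle p-1\rangle})$. Its absolute value is at most $C|t|^{q-1}(|t|+|b|)^{p-q}$. This follows from the mean value theorem if $p\ge2$, from H\"older continuity if $1<p<2$, and trivially if $p=1$. Integration gives the first two inequalities. For the last one, put $\mu=\min\{\beta,z\}$ and use $|t-t'|\le(\eta\beta)^{q/2}(2\mu)^{1-q/2}$ and $\mu^{q/2}\le\beta^{\omega-q/2}z^{q-\omega}$.
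\end{proof}

A selection $\Phi$ is \textbf{good} if $\frac12\|\x\|_p\le\|\Phi\x\|_p\le2\|\x\|_p$ for all $\x\in E$. To \textbf{split} a row is to replace it by several rows with the same index whose weights add up to the original weight. Splitting does not change $\|\Phi\x\|_p$. The next lemma is the standard change of density step of \cite{BLM,Tal90}.

\begin{Lemma}\label{lem:flat}
Let $n\ge2$, let $\Phi$ be a good selection with at most $n$ rows, and put $\beta:=2(4D/n)^{1/p}$. After splitting $\Phi$ into at most $5n/4$ rows, we have
\begin{equation}\label{eq:flat}
\|\Phi\x\|_\infty\le\beta\|\x\|_p\quad\forall\,\x\in E,\qquad\Ent(\Phi B_E,\|\cdot\|_\infty,\eta\beta)\le C\eta^{-q}\log n\quad\forall\,\eta\in(0,1].
\end{equation}
\end{Lemma}

\begin{proof}
Rows that vanish on $E$ are left alone. On the other rows, Lewis' theorem \cite{Lew} (see also \cite{BLM}) gives a probability measure $\mu$ with the following property. The space $\widetilde E=\{(\mu_j^{-1/p}(\Phi\x)_j)_j:\x\in E\}$ has a basis $\varphi_1,\dots,\varphi_d$ that is orthonormal in $L_2(\mu)$ and satisfies $\sum_k\varphi_k^2\equiv d$. Split row $j$ into $\lceil n\mu_j/4\rceil$ equal parts. This produces at most $5n/4$ rows, each of $\mu$-mass at most $4/n$. It therefore suffices to show that the $L_p(\mu)$ unit ball $\widetilde B$ of $\widetilde E$ satisfies
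\[ \sup_{\varphi\in\widetilde B}\|\varphi\|_\infty\le d^{1/q}\qquad\text{and}\qquad\Ent(\widetilde B,\|\cdot\|_\infty,t)\le Cd\,t^{-q}\log n. \]

By Cauchy--Schwarz, $\|\varphi\|_\infty\le\sqrt d\,\|\varphi\|_{L_2(\mu)}$ on $\widetilde E$. The dual Sudakov inequality \cite[Section 3.3]{LT} bounds the entropy at scale $t$ of a Euclidean unit ball, in any norm, by $C(\Ex\|\bg\|/t)^2$, where $\bg$ is a standard Gaussian vector. Here $\Ex\|\bg\|_\infty\le C\sqrt{d\log n}$. If $p\ge2$ we are done, because $\widetilde B$ lies in the $L_2(\mu)$ unit ball.

If $p<2$, we use $\|\varphi\|_{L_2(\mu)}^2\le\|\varphi\|_{L_p(\mu)}^p\|\varphi\|_\infty^{2-p}$. This gives the first bound. It also shows that a subset of $\widetilde B$ of uniform diameter at most $2t$ has $L_2(\mu)$ diameter at most $2t^{1-p/2}$. Such a subset is thus covered by $\exp(Cd\,t^{-p}\log n)$ sets of uniform diameter at most $t$. Starting at $t=d^{1/p}$, halving $t$ repeatedly, and summing the geometric series gives the second bound.
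\end{proof}

We use Dudley's chaining argument in the following form.

\begin{Lemma}\label{lem:chain}
Let $n\geq 2$ and let $Z(t)=\sum_jZ_j(t)$, $t\in T$, be a sum of at most $2n$ independent mean zero processes on a finite probability space, with $Z(t_0)=0$ for some $t_0\in T$. Put $\varrho(t,t')^2=\sum_j\|Z_j(t)-Z_j(t')\|_{L_\infty}^2$. Suppose that $T$ has diameter at most $a$, that $M\ge\log n$, and that $\Ent(T,\varrho,a2^{-k})\le4^kM$ for $1\le k\le\lceil\log_2n\rceil$. Then $\sup_t|Z(t)|\le Ca\sqrt M\log n$ with probability at least $1-1/n$.
\end{Lemma}

\begin{proof}
Choose one point from each set of the $k$th cover. Let $\pi_kt$ be the point chosen from a set containing $t$, and let $\pi_0t=t_0$. There are at most $\exp(2\cdot4^kM)$ pairs $(\pi_kt,\pi_{k-1}t)$, each at distance at most $3a2^{-k}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all increments $|Z(\pi_kt)-Z(\pi_{k-1}t)|$ are at most $Ca\sqrt M$. For the last $k$, Cauchy--Schwarz gives $|Z(t)-Z(\pi_kt)|\le\sqrt{2n}\,a2^{-k}\le a$.
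\end{proof}

Finally, we need an entropy bound for convex hulls. It follows from Maurey's empirical method \cite{Pis}, applied at several scales as in \cite{CKP}. Below, $\sigma_1,\sigma_2,\dots$ always denote independent uniform signs.

\begin{Lemma}\label{lem:hull}
Let $\|\cdot\|$ be a seminorm such that $\Ex\|\sum_i\sigma_iv_i\|\le\tau(\sum_i\|v_i\|^2)^{1/2}$ for all finite sequences $(v_i)$, where $\tau\ge1$. Let $\mathcal A$ be a set of diameter at most $a$ that contains $0$ and satisfies $\Ent(\mathcal A,\|\cdot\|,a2^{-k})\le4^kM$ for all $k\ge1$. Then
\[ \Ent\big(\overline{\conv}(\mathcal A),\|\cdot\|,14\tau k\,a2^{-k}\big)\le2k\,4^kM\quad\forall\,k\ge1. \]
\end{Lemma}

\begin{proof}
As in the previous proof, each element of $\mathcal A$ is within $a2^{-k}$ of $\mathcal A_1+\dots+\mathcal A_k$, where $\mathcal A_i$ consists of at most $\exp(2\cdot4^iM)$ vectors of seminorm at most $3a2^{-i}$. A point of $\conv(\mathcal A_i)$ is the mean of a random element of $\mathcal A_i$. By symmetrization, the average of $4^{k-i}$ independent copies of this element is at expected distance at most $6\tau a2^{-k}$ from the point. There are at most $\exp(2\cdot4^kM)$ possible averages. Hence $\exp(2k4^kM)$ closed balls of radius $7\tau ka2^{-k}$ cover $\overline{\conv}(\mathcal A)$.
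\end{proof}

\section{The Main Extension Results and Their Proofs}\label{sec:upper}

As in \cite{MMMR,NN,CIR}, we first find a linear embedding with an additional property and then extend it one point at a time by duality. The Euclidean extension step is a convex problem, because $\|\x-\y\|_2^2$ depends on $\y$ only through $\|\y\|_2$ and a linear functional of $\x$. This fails for $p\ne2$. We restore convexity by allowing each coordinate of $f(\y)$ to be a probability distribution on $\R$. Subsection~\ref{sec:selection} constructs a selection satisfying the dual condition of this relaxed problem. Subsection~\ref{sec:onepoint} solves the relaxed problem using three-point distributions, and Subsection~\ref{sec:proofmain} converts these into vectors.

\subsection{Selections and a Substitute for Convex Hull Distortion}\label{sec:selection}

Fix an integer $m$, to be chosen in Corollary~\ref{cor:selection}. The final target dimension will exceed it by a logarithmic factor. A \textbf{test} is a finite signed Borel measure $\lambda$ on the ball $mB_E$. We put
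\[ \|\lambda\|:=\int(1+\|\x\|_p^p)\,d|\lambda|(\x),\qquad\kappa(\lambda):=-\int d\lambda,\qquad\bu(\lambda):=\int\x\,d\lambda(\x). \]
For $s\ge0$, let $\lambda_s$ be $\lambda$ minus $s$ times the unit point mass at the origin. Then $\kappa(\lambda_s)=\kappa(\lambda)+s$ and $\bu(\lambda_s)=\bu(\lambda)$. For a selection $\Phi$ with indices $i_j$ and weights $w_j$, define
\[ H_\Phi(\lambda):=\sup_{\bb}\int\|\Phi\x-\bb\|_p^p\,d\lambda(\x)=\sum_jw_j\sup_{b\in\R}\int|x_{i_j}-b|^p\,d\lambda(\x). \]
This quantity is unchanged by splitting, and $H_\Phi(\lambda_s)$ is nonincreasing in $s$. We seek $\Phi$ for which $H_\Phi$ is not much smaller than $H_I$, where $I$ is the identity on $\ell_p^N$. If $p=2$ and $\kappa>0$, then $H_\Phi(\lambda)=\int\|\Phi\x\|_2^2\,d\lambda+\|\Phi\bu\|_2^2/\kappa$. Our requirement is thus an analogue of the convex hull distortion used in \cite{NN,CIR}.

The first lemma restricts the tests that need to be considered. We use the convention $0^0=1$.

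\begin{Lemma}\label{lem:admissible}
There is a constant $C_0$ with the following property. If $\Phi$ is good, $\|\lambda\|\le1$, and $H_\Phi(\lambda)\le2^p$, then
\begin{equation}\label{eq:admissible}
\kappa(\lambda)\ge0\qquad\text{and}\qquad\|\bu(\lambda)\|_p\le C_0\,\kappa(\lambda)^{1-1/q}.
\end{equation}
\end{Lemma}

\begin{proof}
For $r\ge1$ let $\bb=-r\,\Phi\bu/\|\Phi\bu\|_p$, or any vector of norm $r$ if $\bu=0$. Lemma~\ref{lem:taylor} and H\"older's inequality give $\sum_j|R((\Phi\x)_j,b_j)|\le C(1+\|\x\|_p^p)r^{p-q}$. Hence, by \eqref{eq:taylor},
\[ 2^p\ge H_\Phi(\lambda)\ge-\kappa r^p+p\,r^{p-1}\|\Phi\bu\|_p-Cr^{p-q}, \]
so that $\|\Phi\bu\|_p\le\kappa r+Cr^{1-q}$. Letting $r\to\infty$ shows that $\kappa\ge0$ and settles the case $\kappa=0$. Otherwise take $r=\kappa^{-1/q}\ge1$.
\end{proof}

We call a test \textbf{admissible} if $\|\lambda\|\le1$ and \eqref{eq:admissible} holds. The next lemma is the main step of the proof.

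\begin{Lemma}\label{lem:halving}
There are constants $C_1\ge1$ and $m_0$ with the following property. Suppose that $n\ge m\ge\max\{D,m_0\}$ and
\[ \delta_n:=C_1(D/n)^{1/\alpha}\log^5n\le1. \]
Then for every good selection $\Phi$ with $n$ rows there is a selection $\Phi'$ with at most $3n/4$ rows such that
\begin{enumerate}
\item $\big|\|\Phi'\x\|_p^p-\|\Phi\x\|_p^p\big|\le\delta_n\|\x\|_p^p$ for all $\x\in E$;
\item $H_\Phi(\lambda_{s+\delta_n})\le H_{\Phi'}(\lambda_s)+\delta_n$ for all admissible $\lambda$ and all $s\in[1/m,1]$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Split $\Phi$ as in Lemma~\ref{lem:flat}. In this proof we abbreviate $(\Phi\x)_j$ to $x_j$, and we put $L=\log n$ and $\gamma=\beta^\omega$. Then $\beta\le C$ and $n^{-1/2}\le\gamma\le C(D/n)^{1/\alpha}$. Let $\Phi'$ be obtained by deleting the rows with $\sigma_j=-1$ and doubling the weights of the others.

Let $\Lambda$ be the set of all $\lambda_s$ with $\lambda$ admissible and $s\in[1/m,2]$. Every $\lambda\in\Lambda$ satisfies \eqref{eq:admissible}, $\|\lambda\|\le3$, and $1/n\le\kappa(\lambda)\le3$. For $\lambda\in\Lambda$ define
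\begin{equation}\label{eq:G}
G_\lambda(j,b):=\int|x_j-b|^p\,d\lambda(\x)=-\kappa|b|^p-p\,u_j\,b^{\langle p-1\rangle}+\int R(x_j,b)\,d\lambda(\x).
\end{equation}

\emph{Step 1: The size of the maximizers.} Let $\rho=\rho(\lambda)$ be the largest integer power of $2$ not exceeding $\kappa^{-1/q}$. Then $1/4\le\rho\le n$ and $\|\bu\|_p\le C\rho^{1-q}$. If $G_\lambda(j,b)\ge G_\lambda(j,0)$, then \eqref{eq:G}, \eqref{eq:flat}, and Lemma~\ref{lem:taylor} give
\[ \rho^{-q}|b|^p\le C\rho^{1-q}\beta|b|^{p-1}+C\beta^q(\beta+|b|)^{p-q}. \]
This forces
\begin{equation}\label{eq:label}
|b|\le C_2\rho\beta .
\end{equation}
Let $F_\lambda(j)$ be the maximum of $G_\lambda(j,\cdot)$ over the grid $n^{-p-2}\mathbb Z$, and let $b^\lambda_j$ be a maximizer. It satisfies \eqref{eq:label}. The function $G_\lambda(j,\cdot)$ is $Cn^{p-1}$-Lipschitz for $|b|\le C_2\rho\beta+1$, so
\begin{equation}\label{eq:grid}
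0\le\sup_{b\in\R}G_\lambda(j,b)-F_\lambda(j)\le Cn^{-3}.
\end{equation}
Put $V(\lambda):=1+\|\bb^\lambda\|_p^p$, and note that $1\le V(\lambda)\le Cn^{p+1}$.

\emph{Step 2: A uniform deviation bound.} We claim that, for a suitable $\xi=C\gamma L^{7/2}$, with probability at least $1-CL^2/n$ we have
\begin{equation}\label{eq:deviation}
\Big|\sum_j\sigma_jF_\lambda(j)\Big|\le\xi\,V(\lambda)\quad\forall\,\lambda\in\Lambda .
\end{equation}
Divide $\Lambda$ into at most $CL^2$ classes, on each of which $\rho(\lambda)=\rho$ and $V\le V(\lambda)<2V$ for fixed powers of two $\rho$ and $V\ge1$. Fix one class, and let $\mathcal G$ be the set of grid points satisfying \eqref{eq:label}. For a function $G(j,b)$ of a row $j$ and a point $b\in\mathcal G$, define the seminorm
\[ \|G\|_*:=\max\Big\{\Big(\sum_jG(j,b_j)^2\Big)^{1/2}\colon\ b_j\in\mathcal G\text{ for all }j,\ \ \|\bb\|_p^p\le2V\Big\}. \]
Let $\lambda,\lambda'$ be in the class. The difference $F_\lambda(j)-F_{\lambda'}(j)$ lies between the values of $G_\lambda-G_{\lambda'}$ at $(j,b_j^{\lambda'})$ and at $(j,b_j^\lambda)$. Therefore
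\begin{equation}\label{eq:lipschitz}
\|F_\lambda\|_2\le\|G_\lambda\|_*\qquad\text{and}\qquad\|F_\lambda-F_{\lambda'}\|_2\le2\|G_\lambda-G_{\lambda'}\|_* .
\end{equation}

The seminorm satisfies the hypothesis of Lemma~\ref{lem:hull} with $\tau=C\sqrt L$. Indeed, given finitely many functions $G_i$, put $S=(\sum_iG_i^2)^{1/2}$. There are at most $n^C$ pairs $(j,b)$, so Hoeffding's inequality gives $|\sum_i\sigma_iG_i|\le\Theta S$ pointwise, for a random variable $\Theta$ with $\Ex\Theta\le C\sqrt L$. It remains to note that $\|S\|_*^2\le\sum_i\|G_i\|_*^2$.

Let $\mathcal A$ consist of the following functions of $(j,b)$ and their negatives:
\[ \rho^{-q}|b|^p,\qquad\quad\rho^{1-q}x_j\,b^{\langle p-1\rangle},\qquad\quad R(x_j,b/r). \]
Here $\x$ ranges over $B_E$, and $r$ ranges over the powers of two in $[1,2n]$. For $\x\in mB_E$ we can write $R(x_j,b)=r^pR(x_j/r,b/r)$, where $r$ is the least power of two with $r\ge\max\{1,\|\x\|_p\}$. It follows from \eqref{eq:G} that $G_\lambda\in C\,\overline{\conv}(\mathcal A)$ for every $\lambda$ in the class.

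We now estimate the entropy of $\mathcal A$. Let $\x,\x'\in B_E$ satisfy $\max_j|x_j-x_j'|\le\eta\beta$. Let $\bb$ be as in the definition of $\|\cdot\|_*$, and put $z_j=|x_j|+|x'_j|+|b_j|$. By \eqref{eq:label} and $\rho\ge1/4$, we have $|b_j|/\rho\le C\min\{\beta,z_j\}$. Hence
\begin{align*}
\rho^{-q}|b_j|^p&\le C\min\{\beta,z_j\}^qz_j^{p-q}\le C\gamma z_j^{p-\omega},\\
\rho^{1-q}|x_j-x_j'|\,|b_j|^{p-1}&\le C|x_j-x_j'|\min\{\beta,z_j\}^{q-1}z_j^{p-q}\le C\eta^{q/2}\gamma z_j^{p-\omega},\\
|R(x_j,b_j/r)-R(x_j',b_j/r)|&\le C\eta^{q/2}\gamma z_j^{p-\omega},
\end{align*}
where the last two lines use \eqref{eq:increment}. By \eqref{eq:nest}, the vector $(z_j^{p-\omega})_j$ has Euclidean norm at most $CV$. Taking $\x'=0$ and $\eta=1$ shows that $\mathcal A$ has diameter at most $C\gamma V$. Taking $\eta^{q/2}=2^{-k}$ and using \eqref{eq:flat} shows that
\[ \Ent(\mathcal A,\|\cdot\|_*,C\gamma V2^{-k})\le C4^kL\quad\forall\,k\ge1. \]
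By Lemma~\ref{lem:hull} and \eqref{eq:lipschitz}, Lemma~\ref{lem:chain} applies to the process $\sum_j\sigma_jF_\lambda(j)$, with the zero vector adjoined to its index set, for $a=C\gamma VL^{3/2}$ and $M=CL^2$. This proves \eqref{eq:deviation} on the class with probability at least $1-1/n$. A union bound over the classes proves the claim.

Since $|x_j|^p=R(x_j,0)$, the same increment estimate and Lemma~\ref{lem:chain} give $\sup_{\x\in B_E}|\sum_j\sigma_j|x_j|^p|\le C\gamma L^{3/2}$ with probability at least $1-1/n$. This is assertion 1. Also, $\Phi'$ has at most $3n/4$ rows with probability at least $1-e^{-cn}$. If $m_0$ is large, we can fix signs for which all of these events occur.

\emph{Step 3: Removing the factor $V(\lambda)$.} Fix an admissible $\lambda$ and $s\in[1/m,1]$. The functions
\[ h(t):=\sum_jF_{\lambda_t}(j)\qquad\text{and}\qquad\widehat h(t):=\sum_j(1+\sigma_j)F_{\lambda_t}(j) \]
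are nonincreasing on $[1/m,2]$. Choose an integer $K\le CL$ with $2^K>\sup_\Lambda V$. If $C_1$ is large, then $2K\xi+Cn^{-2}\le\delta_n$. Put $s_k=s+2k\xi$ and $V_k=V(\lambda_{s_k})$ for $0\le k\le K$. Since $V_K\ge1$ and $V_0<2^K$, there is $k<K$ with $V_k\le2V_{k+1}$. Using the maximizers for $\lambda_{s_{k+1}}$ as competitors for $\lambda_{s_k}$, we get
\[ h(s_k)\ge h(s_{k+1})+2\xi(V_{k+1}-1). \]
Together with \eqref{eq:deviation}, this gives
\[ \widehat h(s)\ge\widehat h(s_k)\ge h(s_k)-\xi V_k\ge h(s_{k+1})-2\xi\ge h(s+\delta_n)-2\xi . \]
By \eqref{eq:grid} we have $H_{\Phi'}(\lambda_s)\ge\widehat h(s)$ and $H_\Phi(\lambda_{s+\delta_n})\le h(s+\delta_n)+Cn^{-2}$. Assertion 2 follows.
\end{proof}

\begin{Corollary}\label{cor:selection}
Let $\delta\in(0,1/4)$ and $m=\lceil C_3D\delta^{-\alpha}\log^{5\alpha}(2d/\delta)\rceil$, where $C_3$ is a large constant. Then $1/m\le\delta$ and $\delta_m\le\delta$. Moreover, there is a good selection $\Phi$ with at most $5m/4$ rows that satisfies \eqref{eq:flat} with $n=m$, and such that
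\begin{enumerate}
\item $\big|\|\Phi\x\|_p^p-\|\x\|_p^p\big|\le\delta\|\x\|_p^p$ for all $\x\in E$;
\item $H_I(\lambda_\delta)\le H_\Phi(\lambda)+\delta$ for all admissible $\lambda$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Start from $I$ and apply Lemma~\ref{lem:halving} as long as more than $m$ rows remain. Let $n_0>n_1>\dots>m$ be the row counts at which it is applied. We have $n_{i+1}\le3n_i/4$, and $\delta_n\le C\delta_m(m/n)^{1/(2\alpha)}$ for $n\ge m$. Hence $1/m+\sum_i\delta_{n_i}\le C\delta_m$, which is at most $\delta$ when $C_3$ is large. In particular, every intermediate selection is good, so the lemma does apply at each step, and assertion 1 holds.

Now chain the second assertion of the lemma backwards from the last step, at which we take $s=1/m$. By monotonicity, this gives $H_I(\lambda_\delta)\le H_\Phi(\lambda_{1/m})+\delta\le H_\Phi(\lambda)+\delta$. Finally, split $\Phi$ using Lemma~\ref{lem:flat}.
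\end{proof}

\subsection{Extending a Selection to One More Point}\label{sec:onepoint}

Fix $\delta$, $m$, and $\Phi$ as in Corollary~\ref{cor:selection}. For a family $\nu=(\nu_j)$ of finitely supported probability measures on $\R$, one for each row of $\Phi$, put
\[ \phi_\nu(\x):=\sum_j\int|(\Phi\x)_j-b|^p\,d\nu_j(b). \]

\begin{Lemma}\label{lem:relaxed}
For every $\y\in\ell_p^N$ with $\|\y\|_p=1$ there is a family $\nu$ such that
\[ \big|\phi_\nu(\x)-\|\x-\y\|_p^p\big|\le3\delta\,(1+\|\x\|_p^p)\quad\forall\,\x\in mB_E . \]
\end{Lemma}

\begin{proof}
Give the continuous functions on $mB_E$ the norm $\sup_\x|\phi(\x)|/(1+\|\x\|_p^p)$. The dual space is the space of tests with the norm $\|\lambda\|$. The functions $\phi_\nu$ form a convex set, and $\sup_\nu\int\phi_\nu\,d\lambda=H_\Phi(\lambda)$. If the lemma fails, the Hahn--Banach theorem gives a test with $\|\lambda\|=1$ and
\[ \int\|\x-\y\|_p^p\,d\lambda(\x)\ge H_\Phi(\lambda)+3\delta . \]
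The left side is at most $2^p$, so $\lambda$ is admissible by Lemma~\ref{lem:admissible}. But then Corollary~\ref{cor:selection} gives
\[ \int\|\x-\y\|_p^p\,d\lambda=\int\|\x-\y\|_p^p\,d\lambda_\delta+\delta\le H_I(\lambda_\delta)+\delta\le H_\Phi(\lambda)+2\delta, \]
which is a contradiction.
\end{proof}

Drawing a single value from each $\nu_j$ could change the first two terms of \eqref{eq:taylor} by far more than $\delta$. We therefore draw three values, in a way that preserves those terms exactly.

\begin{Lemma}\label{lem:three}
For every $\y\in\ell_p^N$ with $\|\y\|_p=1$ there is a family $\nu'$ of probability measures, each with at most three atoms, such that
\[ \big|\phi_{\nu'}(\x)-\|\x-\y\|_p^p\big|\le C\delta\,(1+\|\x\|_p^p)\quad\forall\,\x\in mB_E . \]
\end{Lemma}

\begin{proof}
Take $\nu$ from Lemma~\ref{lem:relaxed} and put $\bar b_j=(\int|b|^p\,d\nu_j)^{1/p}$. Setting $\x=0$ shows that $\sum_j\bar b_j^p\le2$. Consider the probability measures on the support of $\nu_j$ that give $|b|^p$ and $b^{\langle p-1\rangle}$ the same integrals as $\nu_j$ does. They form a polytope defined by nonnegativity and three linear equations, so each vertex has at most three atoms. Choose random vertices $\nu_j'$, independently for different $j$, with $\Ex\nu_j'=\nu_j$.

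Let $r\in[1,2m]$ be a power of two, and again write $x_j=(\Phi\x)_j$. By \eqref{eq:taylor}, for $\x\in B_E$ we have
\[ r^{-p}\big(\phi_{\nu'}(r\x)-\phi_\nu(r\x)\big)=\sum_jZ_j(\x),\qquad Z_j(\x):=\int R(x_j,b/r)\,d(\nu_j'-\nu_j)(b). \]
Suppose that $\x,\x'\in B_E$ and $\max_j|x_j-x_j'|\le\eta\beta$. Both $\nu_j$ and $\nu_j'$ have $p$th absolute moment $\bar b_j^p$. So \eqref{eq:increment} and Jensen's inequality give, for every outcome,
\[ |Z_j(\x)-Z_j(\x')|\le C\eta^{q/2}\beta^\omega\,(|x_j|+|x_j'|+\bar b_j)^{p-\omega}. \]
By \eqref{eq:nest} and \eqref{eq:flat}, Lemma~\ref{lem:chain} applies with $a=C\beta^\omega$ and $M=C\log m$. Thus $\sup_{B_E}|\sum_jZ_j|\le C\beta^\omega\log^{3/2}m\le C\delta$ with probability at least $1-1/m$. With positive probability this holds for all $r$ at once, and the lemma follows.
\end{proof}

\subsection{Proof of the Upper Bounds}\label{sec:proofmain}

A three-point distribution can be imitated by splitting a row into three parts. However, the splitting must not depend on $\y$. We use parts of geometrically decreasing weight, which can be grouped so as to approximate any three probabilities.

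\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $\delta=c\varepsilon$ for a small constant $c$, and take $m$ and $\Phi$ from Corollary~\ref{cor:selection}. Choose an integer $J\le C\log(1/\delta)$ with $3(2/3)^J\le\delta^p$. Split each row of $\Phi$ into $J+3$ parts in the proportions
\[ \pi_l=\tfrac13\left(\tfrac23\right)^{l-1}\quad(1\le l\le J),\qquad\pi_{J+1}=\pi_{J+2}=\pi_{J+3}=\tfrac13\left(\tfrac23\right)^J, \]
which add up to one. Call the resulting selection $\Psi$. Its number of rows satisfies the bound in the theorem.

Given probabilities $\theta_1,\theta_2,\theta_3\ge0$ with sum one, distribute the parts among three groups as follows. Initially group $k$ has demand $\theta_k$. Just before step $l\le J$, the remaining demands add up to $3\pi_l$, so one of them is at least $\pi_l$. Give part $l$ to that group and reduce its demand by $\pi_l$. After $J$ steps, give one of the last three parts to each group. The total proportion $\theta_k'$ received by group $k$ is positive, and $|\theta_k'-\theta_k|\le(2/3)^J$.

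Suppose first that $\|\y\|_p=1$ and that the origin is a nearest point of $E$ to $\y$. Take $\nu'$ from Lemma~\ref{lem:three}, and let $\nu_j'$ have masses $\theta_{jk}\geq 0$ at points $b_{jk}$, $k=1,2,3$. Group the parts of row $j$ as above. Define $\y'$ by giving part $l$ of row $j$ the value $(\pi_l\theta_{jk}/\theta_{jk}')^{1/p}b_{jk}$ when this part is in group $k$. Then
\[ \|\Psi\x-\y'\|_p^p=\sum_{j,k}\big|(\theta_{jk}')^{1/p}(\Phi\x)_j-\theta_{jk}^{1/p}b_{jk}\big|^p . \]
Replacing $\theta'_{jk}$ by $\theta_{jk}$ on the right gives $\phi_{\nu'}(\x)$. Since $|(\theta')^{1/p}-\theta^{1/p}|^p\le|\theta'-\theta|$, Minkowski's inequality yields
\[ \big|\|\Psi\x-\y'\|_p-\phi_{\nu'}(\x)^{1/p}\big|\le\delta\|\Phi\x\|_p\le2\delta\|\x\|_p\quad\forall\,\x\in E . \]
By the choice of $\y$ we have $\|\x-\y\|_p\ge\max\{1,\|\x\|_p/2\}$ for all $\x\in E$. Lemma~\ref{lem:three} therefore gives
\begin{equation}\label{eq:final}
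\big|\|\Psi\x-\y'\|_p-\|\x-\y\|_p\big|\le C\delta\|\x-\y\|_p
\end{equation}
for $\x\in mB_E$. In particular, $\|\y'\|_p\le2$. If $\x\in E$ and $\|\x\|_p>m\ge1/\delta$, then the left side of \eqref{eq:final} is at most $\delta\|\x\|_p+3\le4\delta\|\x\|_p$ by the triangle inequality. Hence \eqref{eq:final} holds on all of $E$.

Now define $f=\Psi$ on $E$. For $\y\notin E$, choose a nearest point $\y_E\in E$, write $\y=\y_E+t\y_0$ with $t>0$ and $\|\y_0\|_p=1$, and put
\[ f(\y):=\Psi\y_E+t\,\y_0' . \]
For $\x\in E$, apply \eqref{eq:final} to $(\x-\y_E)/t$ and $\y_0$. This gives \eqref{eq:terminal} when $c$ is small enough. For $\y\in E$, \eqref{eq:terminal} follows from the first assertion of Corollary~\ref{cor:selection}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:regression} and~\ref{cor:finite}]
For the first, apply Theorem~\ref{theo:main} to the column space of $A$, and put $A'=\Psi A$ and $\y'=f(\y)$. For the second, apply it to the span of the $n$ points.
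\end{proof}

\section{Optimality of the Embedding Dimension}\label{sec:lower}

In this section $p\ne2$. We first find a subspace of logarithmic dimension whose terminal embeddings must be spread over about $\varepsilon^{-\alpha}$ coordinates. We then place about $D$ copies of it in a space of dimension $d$, and show that a fixed proportion of the copies need coordinates of their own.

\subsection{A Small Subspace Whose Embeddings Are Spread Out}

Let $k=\lceil C_4\log(1/\varepsilon)\rceil$. If $C_4$ is large, then for every $n\le2\varepsilon^{-\alpha}$ there are unit vectors $\ba_1,\dots,\ba_n\in\R^k$ with $|\langle\ba_j,\ba_l\rangle|\le1/2$ for $j\ne l$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Define
\[ U\colon\R^k\longrightarrow\ell_p^n,\qquad U\z:=n^{-1/p}\big(\langle\ba_j,\z\rangle\big)_{j\le n}. \]

\begin{Lemma}\label{lem:spread}
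Let $c_*\in(0,1)$, and let $\varepsilon$ be small enough in terms of $p$ and $c_*$. There are $n\le2\varepsilon^{-\alpha}$ and $M\ge\varepsilon^{-\alpha}/\log^C(1/\varepsilon)$ with the following property. Let $f$ be a terminal embedding for $U\R^k$ with distortion $\varepsilon$ such that $f(U\z)=(\langle\br_i,\z\rangle)_i$ for some vectors $\br_i\in\R^k$. Put $w_i=\|\br_i\|_2^p$. Then $|\sum_iw_i-1|\le C\varepsilon$, and $\sum_{i\in S}w_i\le c_*$ whenever $|S|\le M$.
\end{Lemma}

\begin{proof}
Let $\bg$ be a standard Gaussian vector in $\R^k$, and put
\[ \Delta(\bg):=\sum_i|\langle\br_i,\bg\rangle|^p-\frac1n\sum_j|\langle\ba_j,\bg\rangle|^p . \]
Then $|\Delta(\bg)|\le C\varepsilon\|U\bg\|_p^p$, so $\|\Delta\|_{L_2}\le C\varepsilon$. Taking the expectation of $\Delta$ gives the first assertion.

\emph{Case $p<4$.} We use an orthogonal expansion, in the spirit of the spherical harmonics argument of \cite{BLM}. Take $n=\lceil\varepsilon^{-2}\rceil$ and an even integer $\ell\le C\log(1/\varepsilon)$ with $2^{-\ell}\le\varepsilon^2$. Let $h_\ell$ be the $L_2$-normalized Hermite polynomial of degree $\ell$. Gaussian integration by parts and the three-term recurrence show that the coefficient of $h_\ell$ in $|t|^p$ is
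\[ \chi_\ell=\Ex|g_1|^p\prod_{i=0}^{\ell/2-1}\frac{p-2i}{\sqrt{(2i+1)(2i+2)}} . \]
No factor vanishes, because $p$ is not an even integer. The $i$th factor has absolute value $1-\mathcal O(1/i)$, so $|\chi_\ell|\ge c\ell^{-C}$. The orthogonal projection of $\Delta$ onto the Hermite polynomials of degree $\ell$ is
\[ \chi_\ell\Big(\sum_{i:\,\br_i\ne0}w_i\,h_\ell\big(\langle\br_i/\|\br_i\|_2,\bg\rangle\big)-\frac1n\sum_jh_\ell\big(\langle\ba_j,\bg\rangle\big)\Big). \]
For unit vectors $\ba,\ba'$ we have $\Ex\,h_\ell(\langle\ba,\bg\rangle)h_\ell(\langle\ba',\bg\rangle)=\langle\ba,\ba'\rangle^\ell\ge0$. Hence the first term in parentheses has $L_2$ norm at least $(\sum_iw_i^2)^{1/2}$, and the second has $L_2$ norm at most $(1/n+2^{-\ell})^{1/2}\le2\varepsilon$. It follows that $(\sum_iw_i^2)^{1/2}\le C\ell^C\varepsilon$. The Cauchy--Schwarz inequality now gives the second assertion.

\emph{Case $p\ge4$.} Here we use the basis vectors $\be_j\in\ell_p^n$ as outside points. Take $n=\lfloor(\varepsilon k^{p+2})^{-p/2}\rfloor$ and put $\theta=n^{-1/p}$. As $\varepsilon\to0$ we have $\theta\to0$ and $k^{(p+1)/2}\sqrt\varepsilon=o(\theta)$. The sets
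\[ I_j:=\{i:|\langle\br_i,\ba_j\rangle|>0.9\,\|\br_i\|_2\} \]
are pairwise disjoint, since $|\langle\ba_j,\ba_l\rangle|\le1/2$. We claim that, uniformly in $j$ and $f$,
\begin{equation}\label{eq:cap}
W_j:=\sum_{i\in I_j}w_i\ge\frac{1-o(1)}{n}.
\end{equation}

Fix $j$ and let $\y=f(\be_j)$, so that $\|\y\|_p^p=1+\mathcal O(\varepsilon)$. For a unit vector $\z\in\R^k$ write $t_i=\langle\br_i,\z\rangle$. Since $\|U\z\|_p\le1$, the terminal condition gives $\sum_i|t_i|^p=\|U\z\|_p^p+\mathcal O(\varepsilon)$ and
\begin{equation}\label{eq:spike}
\sum_i|y_i\pm t_i|^p=\|U\z\|_p^p+|1\pm\theta\langle\ba_j,\z\rangle|^p-|\theta\langle\ba_j,\z\rangle|^p+\mathcal O(\varepsilon).
\end{equation}
Because $p\ge4$, all real $y,t$ satisfy
\[ \tfrac12\big(|y+t|^p+|y-t|^p\big)\ge(y^2+t^2)^{p/2}\ge(y^2+t^2)\big(|y|^{p-2}+|t|^{p-2}\big). \]
For $\z\perp\ba_j$, averaging \eqref{eq:spike} over the two signs therefore gives $\sum_i(|y_i|^{p-2}t_i^2+y_i^2|t_i|^{p-2})\le C\varepsilon$. By Cauchy--Schwarz,
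\[ \sum_i\big(|y_i|^{p-1}|t_i|+|y_i||t_i|^{p-1}\big)\le C\sqrt\varepsilon . \]
Let $\z$ run through an orthonormal basis of $\ba_j^\perp$. For each $i\notin I_j$, some basis vector satisfies $\|\br_i\|_2\le3\sqrt k\,|\langle\br_i,\z\rangle|$. Summing over the basis, we obtain
\begin{equation}\label{eq:outside}
\sum_{i\notin I_j}\big(|y_i|^{p-1}\|\br_i\|_2+|y_i|\|\br_i\|_2^{p-1}\big)\le Ck^{(p+1)/2}\sqrt\varepsilon=o(\theta).
\end{equation}

Now take $\z=\ba_j$ and subtract the two equations \eqref{eq:spike}. This gives
\[ \sum_i\big(|y_i+t_i|^p-|y_i-t_i|^p\big)=(2p+o(1))\,\theta . \]
Each summand is at most $C(|y_i|^{p-1}|t_i|+|y_i||t_i|^{p-1})$ in absolute value, so by \eqref{eq:outside} the indices outside $I_j$ contribute $o(\theta)$. By Minkowski's inequality and the mean value theorem, the indices in $I_j$ contribute at most $2p\,W_j^{1/p}(1+\varepsilon+W_j^{1/p})^{p-1}$. Hence $W_j^{1/p}\ge(1-o(1))\theta$, which is \eqref{eq:cap}.

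A set $S$ meets at most $|S|$ of the sets $I_j$. By \eqref{eq:cap} and the first assertion, $\sum_{i\in S}w_i\le|S|/n+o(1)$. We may thus take $M=\lfloor c_*n/2\rfloor$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
We first reduce to embeddings that are linear on the subspace. Let $f$ be a terminal embedding for a subspace $E$. By Rademacher's theorem, $f|_E$ is differentiable at some $\x_0\in E$. The maps $f_t(\y)=(f(\x_0+t\y)-f(\x_0))/t$ are terminal embeddings with the same distortion, and on $E$ they converge to a linear map as $t\to0^+$. For each other $\y$ the vectors $f_t(\y)$ are bounded, and we choose a limit point. The resulting map is a terminal embedding that is linear on $E$, with the same distortion and target dimension.

Put $d_1=\lfloor d/k\rfloor$. We choose unit vectors $\bv_1,\dots,\bv_B\in\R^{d_1}$ as follows. If $p<2$, let $B=d_1$ and take the standard basis. If $p>2$, let $B=\lfloor c_1d_1^{p/2}\rfloor$, where $c_1\le1$ is a small constant fixed below. The hypothesis on $d$ ensures that $B\ge1$. A $d_1\times j$ matrix of independent signs has operator norm at most $C(\sqrt{d_1}+\sqrt j+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Ver}. Take $t=2\sqrt{j\log(eB/j)}$ and apply a union bound. We obtain normalized sign vectors $\bv_l$ such that, for every $j$, any $j$ of them form a matrix of squared operator norm at most $C(1+j\log(eB/j)/d_1)$.

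Consequently, if $p>2$ and $A\in\R^{d_1\times k}$ has Frobenius norm $\|A\|_F=1$, then the $j$th largest of the numbers $\|A^T\bv_l\|_2$ is at most $C(j^{-1/2}+\sqrt{\log(eB/j)/d_1})$. Denoting the largest one by $\tau\le1$, we get
\begin{equation}\label{eq:frame}
\sum_l\|A^T\bv_l\|_2^p\le C\sum_{j\ge1}\min\{\tau,j^{-1/2}\}^p+CBd_1^{-p/2}\le C\tau^{p-2}+Cc_1,
\end{equation}
with constants that do not depend on $c_1$. In particular, for every $p\neq 2$ the numbers $\zeta_l:=(\sum_{l'}|\langle\bv_l,\bv_{l'}\rangle|^p)^{1/p}$ lie in $[1,C]$.

Take $U$ and $M$ from Lemma~\ref{lem:spread}, for a constant $c_*$ fixed below. Define
\[ \mathcal UZ:=\big(U(Z^T\bv_l)\big)_{l\le B}\in\ell_p^{Bn}\quad\text{for }Z\in\R^{d_1\times k}, \]
and let $E$ be the range of $\mathcal U$. Then $\dim E\le d$. Let $f\colon\ell_p^{Bn}\longrightarrow\ell_p^m$ be a terminal embedding for $E$ with distortion $\varepsilon$. By the first paragraph we may assume that $f(\mathcal UZ)=(\langle A_i,Z\rangle)_{i\le m}$ for some matrices $A_i$. Averaging $\|f(\mathcal UZ)\|_p^p$ over a standard Gaussian matrix $Z$ gives
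\begin{equation}\label{eq:frobenius}
B/2\le\sum_i\|A_i\|_F^p\le2B .
\end{equation}

The map $\iota_l(\y)=\zeta_l^{-1}(\langle\bv_l,\bv_{l'}\rangle\y)_{l'\le B}$ is a linear isometry of $\ell_p^n$ into $\ell_p^{Bn}$, and $\iota_l(U\z)=\zeta_l^{-1}\mathcal U(\bv_l\z^T)$. So Lemma~\ref{lem:spread} applies to $f\circ\iota_l$, with $\br_i=\zeta_l^{-1}A_i^T\bv_l$. Writing $w_{il}:=\|A_i^T\bv_l\|_2^p$, we obtain for each $l$
\begin{equation}\label{eq:blocks}
\tfrac12\le\sum_iw_{il}\le C_5,\qquad\text{and}\qquad\sum_{i\in S}w_{il}\le C_5c_*\quad\text{whenever }|S|\le M .
\end{equation}

We claim that $\Sigma:=\sum_i\max_lw_{il}\ge c_2B$ for a constant $c_2>0$ that does not depend on $c_*$. For $p<2$ we use an interpolation argument familiar from Dor \cite{Dor}. We have $\|A_i\|_F^p=(\sum_lw_{il}^{2/p})^{p/2}\le(\max_lw_{il})^{1-p/2}(\sum_lw_{il})^{p/2}$. Summing over $i$ and applying H\"older's inequality, \eqref{eq:frobenius}, and \eqref{eq:blocks}, we get
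\[ B/2\le\Sigma^{1-p/2}(C_5B)^{p/2}. \]
For $p>2$, \eqref{eq:frame} gives $\sum_lw_{il}\le C(\max_lw_{il})^{1-2/p}\|A_i\|_F^2+Cc_1\|A_i\|_F^p$. Summing over $i$ in the same way gives
\[ B/2\le C\,\Sigma^{1-2/p}(2B)^{2/p}+2Cc_1B . \]
Fix $c_1$ so that the last term is at most $B/4$. The claim follows in both cases.

Finally, assign each index $i\le m$ to a value of $l$ that maximizes $w_{il}$, and take $c_*=c_2/(2C_5)$. By \eqref{eq:blocks}, the values of $l$ that receive at most $M$ indices contribute at most $c_2B/2$ to $\Sigma$ in total. Each other value contributes at most $C_5$. Hence at least $c_2B/(2C_5)$ values of $l$ receive more than $M$ indices. Since $B\ge c(d/k)^{p/q}$, we conclude that
\[ m\ge cBM\ge\frac{D\,\varepsilon^{-\alpha}}{\log^C(1/\varepsilon)}.\qedhere \]
\end{proof}

\end{document}
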